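# Hinge-loss mistake bounds through the margin dimension for all unitarily invariant norms

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual theorem of Shalev-Shwartz and Singer bounds the mistakes of an online classifier by the hinge-loss of a competitor plus a complexity term. We replace this term, up to logarithmic factors, by the margin dimension: the number of instances that the competitors can label arbitrarily with a margin. The bound holds for non-separable sequences from an arbitrary unknown domain, and the coefficient of the hinge-loss can be arbitrarily close to one. The competitors may form the ball of any symmetric or unitarily invariant norm, or a section or linear image of such a ball. For $\ell_q$ and Schatten norms with $q\le2$, the additive term is optimal on every domain up to logarithmic factors. For the other norms, the dimension is measured at a polylogarithmically smaller margin. The algorithm solves polynomially many convex programs.

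**Keywords** Online learning · Mistake bounds · Fat-shattering dimension · Matrix norms

## 1 Introduction

An online classifier must label each instance in a sequence before it sees the correct answer. On non-separable data, its number of mistakes $M$ is usually compared with the cumulative hinge-loss $L(\omega)$ of a fixed competitor $\omega$. Shalev-Shwartz and Singer (2007, Theorem 1) proved that
$$\lambda M\le F(\omega)+C\,L(\omega),\tag{1}$$
where $F$ is a complexity function and $\lambda$ is the average increase of a dual objective per mistake. The classical bounds for the Perceptron, Winnow and the $p$-norm algorithms follow from (1). The approach extends to matrices (Kakade et al. 2012).

After division by $\lambda$, the coefficient of $L(\omega)$ can be made close to one. We ask how small the additive term can be. If the competitors can give $v$ instances all possible labels with margin one, then any deterministic learner can be forced into $v$ mistakes at zero hinge-loss. The guarantees derived from (1) can exceed this margin dimension by polynomial factors.

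Bullins et al. (2026) recently showed that the margin dimension and its sequential counterpart nearly agree when the competitors form an $\ell_p$ ball and the domain is an $\ell_q$ ball. Martínez-Rubio and Guzmán (2026) gave efficient convex optimization methods for these pairs of balls.

Our main result, Theorem 3, is an efficient algorithm with the guarantee
$$M\le(1+\varepsilon)L(\omega)+\tilde O\big(\varepsilon^{-3/2}(v+1)\big)\tag{2}$$
for every competitor in the class. The domain is arbitrary and unknown to the algorithm. The hidden factors are polylogarithmic in the dimension, the range of the predictions and $1/\varepsilon$. They do not depend on the length of the sequence.

The result covers every unitarily invariant norm. This includes the spectral norm and the Schatten norms with exponent above two, which lie outside the range of the $p$-norm algorithms. For exponents at most two, $v$ is the dimension at the original margin, so (2) matches the lower bound up to logarithmic factors for each fixed $\varepsilon$. In general, $v$ is measured at margin $\varepsilon/\mathrm{polylog}$, and some reduction of the margin is unavoidable.

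The algorithm modifies Follow-the-Regularized-Leader (FoReL). It keeps a short list of past instances, called *anchors*. It integrates over the predictions on the anchors and minimizes over all other directions. An instance becomes an anchor when it would otherwise yield too little progress. The heart of the analysis is to show that many anchors, created with little progress, must contain a large shattered set.

Section 2 fixes the notation. Section 3 gives the algorithm and a mistake bound in terms of the number of anchors, and Sect. 4 bounds that number. The main theorem and its examples are in Sect. 5. Section 6 compares the result with earlier work, and Sect. 7 describes its limitations.

## 2 Problem setting

On trial $t=1,\dots,m$ the learner receives $x_t$ from a domain $X\subseteq\mathbb R^d$, predicts a label, and observes $y_t\in\{+1,-1\}$. Its predictions need not come from a linear classifier. We scale the margin of the hinge-loss to one and write
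$$L(\omega)=\sum_{t=1}^m\big(1-y_t\langle\omega,x_t\rangle\big)_+ .$$
The competitors form a compact convex set $K=-K$. The learner knows a number $R\ge2$ such that $|\langle\omega,x\rangle|\le R$ on $K\times X$, and knows nothing else about $X$.

Instances $x_1,\dots,x_v$ are *shattered with margin $\gamma$* if, for every $\sigma\in\{\pm1\}^v$, some $\omega\in K$ satisfies $\sigma_i\langle\omega,x_i\rangle\ge\gamma$ for all $i$. The *margin dimension* $v_\gamma(K,X)$, also called the fat-shattering dimension, is the largest size of such a subset of $X$. Shattered instances are linearly independent, so $v_\gamma\le d$.

Presenting a shattered set forces $v_1(K,X)$ mistakes on a deterministic learner, and half as many in expectation on a randomized one, while some competitor has zero loss. These numbers are therefore lower bounds on the additive term, whatever the coefficient of $L(\omega)$.

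We denote the trace, spectral and Frobenius norms by $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$, and Euclidean norms by $|\cdot|$.

## 3 A partially integrated view of online learning

In this section and the next we work with the following objects.

- $\Omega\subset\mathbb R^n$ is compact and convex, $X\subseteq\mathbb R^n$, and $|\langle\omega,x\rangle|\le R$ on $\Omega\times X$.
- $F:\Omega\to[0,\bar F]$ is continuous and strictly convex.
- $Y$ is a linear map from $\mathbb R^n$ to the symmetric $p\times p$ matrices, with $\|Y(\omega)\|_{\rm op}\le1$ on $\Omega$. The choice $Y=0$ is allowed.

Fix $\beta>0$ and $0<\eta\le1/12$, and put
$$\varphi(s)=(1-\eta-s)_+,\qquad \kappa=\eta-5\eta^2,\qquad J=1+\ln(4R^2n/\eta^2).$$

At the start of trial $t$ the algorithm holds a positive definite matrix $\Lambda$ and the objective
$$h(\omega)=\beta F(\omega)+\operatorname{tr}\big(\Lambda Y(\omega)^2\big)+\eta\sum_{i<t}\varphi\big(y_i\langle\omega,x_i\rangle\big).\tag{3}$$
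It also holds an $r\times n$ matrix $A$ whose rows are the anchors. For $a\in A\Omega$, let $\omega(a)$ minimize $h$ on the *fiber* $\{\omega\in\Omega:A\omega=a\}$, and let $f(a)=h(\omega(a))$. Set $f=\infty$ outside $A\Omega$. Define
$$Z(h,A)=(2R)^{-r}\int_{\mathbb R^r}e^{-f(a)}\,da,$$
and let $\mu$ be the probability measure with density proportional to $e^{-f}$. We treat $\mathbb R^0$ as a point of unit mass, so $Z=e^{-\min h}$ when there are no anchors. All minimizers used below are unique and have Borel graphs, so they are measurable in $a$.

Given an instance $x$, write $h^y=h+\eta\varphi(y\langle\cdot,x\rangle)$ and $Z^y=Z(h^y,A)$. Call $a$ *loose* if its fiber contains a point $\tilde\omega$ with
$$\langle\tilde\omega-\omega(a),x\rangle=\sigma\eta\ \text{ for some }\sigma\in\{\pm1\},\qquad h(\tilde\omega)\le f(a)+\eta^2.\tag{4}$$
The next lemma shows that looseness is the only obstacle to progress, and that anchoring removes it.

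**Lemma 1** *(i) If the loose points have $\mu$-measure at most $\eta$, then*
$$Z^++Z^-\le2e^{-\eta+3.5\eta^2}Z(h,A).$$
*(ii) If $A'$ is $A$ with the row $x$ appended and $g\ge h$, then $Z(g^y,A')\le Z(h,A)$ for both labels, and*
$$Z(g^+,A')+Z(g^-,A')\le2e^{-\eta+1.5\eta^2}Z(h,A).$$

*Proof* The sum $e^{-\eta\varphi(s)}+e^{-\eta\varphi(-s)}$ is largest at $|s|=1-\eta$. Hence
$$e^{-\eta\varphi(s)}+e^{-\eta\varphi(-s)}\le2e^{-\eta+\eta^2}\cosh\eta\le2e^{-\eta+1.5\eta^2}.\tag{5}$$
For (ii), on the fiber of $A'$ over $(a,b)$ we have $g^y\ge f(a)+\eta\varphi(yb)$. Integrate over $a$ and over $b\in[-R,R]$, using $\varphi\ge0$ and (5).

For (i), suppose that $a$ is not loose. Take $\omega$ in its fiber and put $c=|\langle\omega-\omega(a),x\rangle|$. If $c\ge\eta$, convexity along the segment from $\omega(a)$ to $\omega$ gives $h(\omega)\ge f(a)+\eta c$. Thus $h(\omega)\ge f(a)+\eta c-\eta^2$ for every value of $c$. Since $\varphi$ is 1-Lipschitz,
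$$h^y(\omega)\ge f(a)+\eta\varphi\big(y\langle\omega(a),x\rangle\big)-\eta^2 .$$
Put $\theta=\eta-2.5\eta^2$, and note that $e^\theta-1\le\theta+\theta^2\le\eta$. We use (5) at the points that are not loose, and $h^y\ge h$ at the others. This gives
$$\frac{Z^++Z^-}{2Z}\le e^{-\theta}\big(1+\eta(e^\theta-1)\big)\le e^{-\theta+\eta^2}.\qquad\square$$

Each loose point supplies a direction. Take $\sigma=+1$ in (4) if possible and $\sigma=-1$ otherwise. Let $\tilde\omega(a)$ be the point of least $h$ that satisfies (4) with this sign, and set $u(a)=\sigma(\tilde\omega(a)-\omega(a))$. The midpoint of $\omega(a)$ and $\tilde\omega(a)$ lies in the same fiber, so
$$\frac{h(\omega(a))+h(\tilde\omega(a))}2-h\Big(\frac{\omega(a)+\tilde\omega(a)}2\Big)\le\frac{\eta^2}2.\tag{6}$$
Every term of (3) contributes a non-negative amount to the left side. The quadratic term contributes $\frac14\operatorname{tr}(\Lambda Y(u(a))^2)$. Therefore $u(a)$ belongs to the compact convex set
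$$\mathcal U=\big\{u\in\Omega-\Omega:\ Au=0,\ \langle u,x\rangle=\eta,\ \operatorname{tr}(\Lambda Y(u)^2)\le1\big\}.$$
Let $\nu$ be $\mu$ conditioned on looseness, and put $\bar u=\mathbb E_{a\sim\nu}\,u(a)\in\mathcal U$. The algorithm is given in Fig. 1.

> INPUT: $\Omega,F,Y,R,\eta,\beta$
>
> INITIALIZE: no anchors; $\Lambda=I/p$
>
> **For** $t=1,\dots,m$
>
> 1. Receive $x_t$ and compute $Z,Z^+,Z^-$.
> 2. If $Z^++Z^->2e^{-\eta+4\eta^2}Z$: compute $u=\bar u$, append $x_t$ to $A$, replace $\Lambda$ by $\Lambda+\Lambda^{1/2}Y(u)^2\Lambda^{1/2}$, and recompute $Z^+,Z^-$.
> 3. Predict the label $y$ with the larger $Z^y$.
> 4. Receive $y_t$ and replace $h$ by $h^{y_t}$.

**Fig. 1** Follow-the-Regularized-Leader with anchors

The *randomized version* instead predicts $+1$ with probability $\frac12+\frac1{4\kappa}\ln(Z^+/Z^-)$, clipped to $[0,1]$.

We allow two kinds of inexactness throughout. Each value of $Z$ may be replaced by an estimate within a factor $e^{\pm\eta^2/4}$. The vector $u$ may be any element of $\mathcal U$, although Sect. 4 will require it to be close to $\bar u$.

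Let $Z_t$ be the true value at the start of trial $t$, and let $Z_t^\pm$ be the true values in step 3. Then $Z_{t+1}=Z_t^{y_t}$. The test in step 2 and Lemma 1(ii) give
$$Z_t^\pm\le Z_t,\qquad Z_t^++Z_t^-\le2e^{-\eta+4.5\eta^2}Z_t.\tag{7}$$
By Lemma 1(i), *an anchor is created only when the loose points have measure greater than $\eta$*. In particular, $\bar u$ is then defined. The values $\Phi_t=-\ln Z_t$ are non-negative and non-decreasing, and we write $\Phi=\Phi_{m+1}$.

When the $j$th anchor is added, the new set $A\Omega$ projects onto the old one and contains a chord of length $\eta$ in the last coordinate. The chord length is a non-negative concave function on a convex body of dimension $j-1$, so its mean is at least $\eta/j$. By induction and the definition of $\mathcal U$,
$$\operatorname{vol}(A\Omega)\ge\eta^r/r!,\qquad r\le n,\qquad \operatorname{tr}\Lambda\le1+r.\tag{8}$$

**Theorem 1** *If the algorithm creates $r$ anchors, then for every $\omega\in\Omega$,*
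$$\kappa M\le\Phi\le\beta\bar F+\eta L(\omega)+1+rJ.$$
*In the randomized version, the conditional probabilities of a mistake sum to at most $\Phi/(2\kappa)$.*

*Proof* Put $\Delta^y=\ln(Z_t/Z_t^y)\ge0$. On a mistake of the deterministic version,
$$Z_t^{y_t}\le e^{\eta^2/2}\min\{Z_t^+,Z_t^-\}\le e^{-\kappa}Z_t,$$
so $\Delta^{y_t}\ge\kappa$.

For the randomized version, (7) and the inequality of the means give $\Delta^++\Delta^-\ge2\kappa+\eta^2$. Before clipping, the probability of a mistake is thus at most
$$\frac12+\frac{\Delta^{y_t}-\Delta^{-y_t}+\eta^2/2}{4\kappa}\le\frac{\Delta^{y_t}}{2\kappa}.$$
The right side is non-negative, so the bound survives clipping. Summing over $t$ proves both lower bounds on $\Phi$.

For the upper bound, let $\Omega'=\omega+\frac\eta{2R}(\Omega-\omega)$. The predictions of any point of $\Omega'$ differ from those of $\omega$ by at most $\eta$. Hence the final objective is at most $\beta\bar F+1+r+\eta L(\omega)$ on $\Omega'$. By (8),
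$$(2R)^{-r}\operatorname{vol}(A\Omega')\ge\big(\eta^2/(4R^2n)\big)^r .$$
Restricting the integral that defines $Z_{m+1}$ to $A\Omega'$ completes the proof. $\square$

## 4 Analysis of the number of anchors

To improve on $r\le n$, we use the following property of the complexity function.

**Definition 1** The function $F$ has a *Hilbertian root* with respect to a norm $\|\cdot\|$ on $\mathbb R^n$ if there are a Euclidean space $H$, a continuous map $\psi$ from $\Omega$ to the unit ball of $H$, and a symmetric bilinear map $Q:H\times H\to\mathbb R^n$ such that
$$Q(\psi(\omega),\psi(\omega))=\omega,\qquad \|Q(s,s')\|\le|s|\,|s'|,$$
and
$$\frac{F(\omega)+F(\omega')}2-F\Big(\frac{\omega+\omega'}2\Big)\ge\frac14|\psi(\omega)-\psi(\omega')|^2 .\tag{9}$$

We assume this property for the rest of the section. Fix $D\ge1$ and define
$$\Gamma=\frac{16}\eta\sqrt{2\ln(2p)}\,\big(3+\ln(p(n+1))\big),$$
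$$K_0=\{\omega\in\operatorname{span}\Omega:\ \|\omega\|\le1/D,\ \|Y(\omega)\|_{\rm op}\le\Gamma\}.$$

**Theorem 2** *Suppose that $|\langle\omega,x\rangle|\le R$ also holds on $K_0\times X$. Let $k\ge2+v_1(K_0,X)\log_2R$ be a power of two. Run the algorithm with*
$$\beta=2^{15}D^2\,k\log_2k\,\sqrt{J/\eta},$$
*and with $\|u-\bar u\|\le\eta/(32Dk)$ in step 2. Then $rJ\le kJ+\eta\Phi$. Consequently, for every $\omega\in\Omega$,*
$$(1-\eta)\Phi\le\eta L(\omega)+\beta\bar F+kJ+1.\tag{10}$$

The proof uses four lemmas. The first says that a small increase of $\Phi$ leaves the distribution of the minimizers nearly unchanged. A subscript $t$ refers to the state at the start of trial $t$, and $s_t(a)=\psi(\omega_t(a))$.

**Lemma 2** *If anchors are created on trials $t<t'$, then there is a coupling $(a,a')$ of $\nu_t$ and $\nu_{t'}$ with*
$$\mathbb E\,|s_t(a)-s_{t'}(a')|^2\le\frac2\beta\Big(\Phi_{t'}-\Phi_t+2\ln\frac1\eta\Big).$$

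*Proof* Let $g,g'$ be continuous functions on the compact set $\psi(\Omega)$ with $g(s)+g'(s')\le\frac\beta2|s-s'|^2$. Write $a'=(b,c)$, where $b$ corresponds to the rows of $A_t$ and $c\in[-R,R]^q$ to the later rows.

The midpoint of $\omega_t(a)$ and $\omega_{t'}(b,c)$ lies in the fiber of $A_t$ over $(a+b)/2$. Since $h_t\le h_{t'}$, inequality (9) gives
$$2f_t\Big(\frac{a+b}2\Big)\le f_t(a)+f_{t'}(b,c)-g(s_t(a))-g'(s_{t'}(b,c)).$$
Define
$$G(a)=e^{g(s_t(a))-f_t(a)},\qquad G'(b)=(2R)^{-q}\int e^{g'(s_{t'}(b,c))-f_{t'}(b,c)}\,dc,$$
where the exponentials are zero outside the domains of $f_t$ and $f_{t'}$. The average $G'(b)$ is at most the supremum of its integrand. Hence
$$e^{-f_t((a+b)/2)}\ge\sqrt{G(a)G'(b)}\quad\text{for all }a,b.$$
Under this condition, the Prékopa–Leindler inequality states that $(\int e^{-f_t})^2\ge\int G\int G'$. After normalization this reads
$$\ln\mathbb E_{\mu_t}e^{g\circ s_t}+\ln\mathbb E_{\mu_{t'}}e^{g'\circ s_{t'}}\le\Phi_{t'}-\Phi_t .$$
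We have $\mu_t\ge\eta\nu_t$ and $\mu_{t'}\ge\eta\nu_{t'}$, so Jensen's inequality yields
$$\mathbb E_{\nu_t}\,g\circ s_t+\mathbb E_{\nu_{t'}}\,g'\circ s_{t'}\le\Phi_{t'}-\Phi_t+2\ln(1/\eta).$$
By Kantorovich duality (Villani 2003, Theorem 1.3), the supremum of the left side over $g,g'$ equals the minimum of $\frac\beta2\mathbb E|s-s'|^2$ over couplings of the laws of $s_t(a)$ and $s_{t'}(a')$. Take an optimal coupling, and draw $a$ and $a'$ from their conditional laws given $s$ and $s'$. $\square$

The second lemma shows that the directions of consecutive anchors cancel in a random sum.

**Lemma 3** *Under the assumptions of Theorem 2, put $B=kJ/\eta$. Suppose that anchors are created on trials $t_0<\dots<t_{k-1}$, with directions $u_0,\dots,u_{k-1}$, and that $\Phi_{t_{k-1}}-\Phi_{t_0}\le B$. If the $\xi_j$ are independent and uniform on $[-1,1]$, then*
$$\mathbb E\Big\|\sum_j\xi_ju_j\Big\|\le\frac\eta{16D}.$$

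*Proof* We arrange the indices in a tree with root $0$. An index $j\ge1$ has level $i$ if $2^i$ is the largest power of two dividing it. Its parent is $j^-=j-2^i$, and its subtree is $I_j=\{j,\dots,j+2^i-1\}$.

Draw $a_0\sim\nu_{t_0}$. Then draw each $a_j$ given $a_{j^-}$ from the coupling of Lemma 2, independently of $\xi$. Thus $a_j\sim\nu_{t_j}$ for all $j$. Put
$$z_j=s_{t_j}(a_j),\qquad e_j=\psi(\tilde\omega_{t_j}(a_j))-z_j .$$
By (6) and (9), $|e_j|\le\alpha:=\eta\sqrt{2/\beta}$. By bilinearity,
$$u_{t_j}(a_j)=\sigma_j\big(2Q(z_j,e_j)+Q(e_j,e_j)\big),$$
where the sign $\sigma_j$ depends only on $a_j$.

Write $\zeta_j=\sigma_j\xi_j$ and expand each $z_j$ along its path from the root:
$$\sum_j\zeta_jQ(z_j,e_j)=Q\Big(z_0,\sum_j\zeta_je_j\Big)+\sum_{c\ge1}Q\Big(z_c-z_{c^-},\sum_{j\in I_c}\zeta_je_j\Big).$$
Given $a_0,\dots,a_{k-1}$, the $\zeta_j$ are independent and centered. The conditional expectation of $|\sum_{j\in I}\zeta_je_j|$ is therefore at most $\alpha\sqrt{|I|}$ for every index set $I$.

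Level $i$ contains $k/2^{i+1}$ indices $c$, and their intervals $[c^-,c]$ are disjoint. Lemma 2 gives
$$\sum_{c\text{ of level }i}\mathbb E|z_c-z_{c^-}|^2\le\frac2\beta\Big(B+k\ln\frac1\eta\Big)\le\frac{4B}\beta .$$
By the Cauchy–Schwarz inequality,
$$\sum_{c\text{ of level }i}\sqrt{|I_c|}\;\mathbb E|z_c-z_{c^-}|\le\sqrt{2kB/\beta}.$$
There are $\log_2k$ levels, and the terms $Q(e_j,e_j)$ contribute at most $k\alpha^2$. Altogether,
$$\frac1\eta\,\mathbb E\Big\|\sum_j\xi_ju_{t_j}(a_j)\Big\|\le\sqrt{\frac{8k}\beta}+\frac{4\sqrt{kB}\,\log_2k}\beta+\frac{2k\eta}\beta .$$
Since $\beta=2^{15}D^2\sqrt{kB}\,\log_2k$ and $B\ge k$, the right side is at most $(2^{-6}+2^{-13}+2^{-14})/D\le1/(32D)$.

By Jensen's inequality, the same bound holds when each $u_{t_j}(a_j)$ is replaced by its mean $\bar u_{t_j}$. Replacing the means by the vectors $u_j$ adds at most another $1/(32D)$. $\square$

The remaining two lemmas are proved in Appendix 2. One explains the update of $\Lambda$, and the other converts volume into shattering.

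**Lemma 4** *Let $Y_1,\dots,Y_r$ be symmetric $p\times p$ matrices of spectral norm at most 2. Let $\Lambda_1=I/p$ and $\Lambda_{j+1}=\Lambda_j+\Lambda_j^{1/2}Y_j^2\Lambda_j^{1/2}$. If $\Lambda_{r+1}\preceq bI$ with $b\ge1$, then*
$$\Big\|\sum_jY_j^2\Big\|_{\rm op}^{1/2}\le3+\ln(pb).$$

**Lemma 5** *Let $P=-P\subseteq[-R,R]^k$ be compact and convex. If $P$ shatters no $v+1$ coordinates with margin one, then $\operatorname{vol}(P)\le4^kR^v$.*

*Proof of Theorem 2* We claim that $\Phi_t$ increases by more than $B=kJ/\eta$ between the first and the last of any $k$ consecutive anchors. Suppose otherwise, and put $w=\eta^{-1}\sum_j\xi_ju_j$ in the notation of Lemma 3. Then $\mathbb E\|w\|\le1/(16D)$.

For symmetric $p\times p$ matrices $Y_j$ and independent random signs, the matrix Khintchine inequality (Tropp 2015, Theorem 4.1.1) states that
$$\mathbb E\Big\|\sum_j\pm Y_j\Big\|_{\rm op}\le\sqrt{2\ln(2p)}\,\Big\|\sum_jY_j^2\Big\|_{\rm op}^{1/2}.$$
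Apply it to $Y(w)$ conditionally on the $|\xi_j|$. Lemma 4 applies to the matrices $Y(u)$ of the entire run, with $b=n+1$ by (8), and so it also bounds the partial sum over our $k$ anchors. We obtain $\mathbb E\|Y(w)\|_{\rm op}\le\Gamma/16$.

Thus $D\|w\|+\|Y(w)\|_{\rm op}/\Gamma$ has mean at most $1/8$. Since $w\in\operatorname{span}\Omega$, Markov's inequality shows that $w\in K_0/4$ with probability at least $1/2$.

Let $V$ be the matrix with rows $x_{t_0},\dots,x_{t_{k-1}}$. By the definition of $\mathcal U$, we have $\langle u_j,x_{t_i}\rangle=0$ for $i<j$ and $\langle u_j,x_{t_j}\rangle=\eta$. The map $\xi\mapsto Vw$ is therefore triangular with unit diagonal, and it preserves volume. It follows that
$$\operatorname{vol}(VK_0)\ge4^k\cdot2^{k-1}.$$
Lemma 5 now gives $2^{k-1}\le R^{v_1(K_0,X)}$. This contradicts the choice of $k$ and proves the claim.

Dividing the anchors into consecutive groups of size $k$, we get $r\le k(1+\Phi/B)$. This is the first assertion, and (10) follows from Theorem 1. $\square$

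## 5 Deriving mistake bounds for specific norms

One complexity function, the von Neumann entropy, serves all the classes we consider.

**Definition 2** Let $D\ge1$. A class $K\subset\mathbb R^d$ is *$(N,D)$-representable* if there are a subspace $E\subseteq\mathbb R^{N\times N}$ and linear maps $T:E\to\mathbb R^d$ and $S:E\to\mathbb R^{N\times N}$ with
$$K\subseteq\{T(W):\ W\in E,\ \|W\|_{\rm tr}\le1,\ \|S(W)\|_{\rm op}\le1\}\subseteq DK.$$

Linear images of $K$, including its multiples, inherit a representation by composition with $T$. Intersections with subspaces inherit one by restriction of $E$. Both operations preserve $N$, $D$ and the property $S=0$.

**Theorem 3** *There is a universal constant $c$ for which the following holds. Let $K$ be $(N,D)$-representable, let $0<\varepsilon\le1$, and put*
$$\gamma=1\ \text{ if }S=0,\qquad \gamma=\frac{\varepsilon}{cD\ln^{3/2}(2N)}\ \text{ otherwise}.$$
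*There is a deterministic algorithm, given only the representation, $R$ and $\varepsilon$, such that for every domain $X$, every sequence of examples from $X$ and every $\omega\in K$,*
$$M\le(1+\varepsilon)L(\omega)+\frac{cD^2}{\varepsilon^{3/2}}\,\big(v_\gamma(K,X)+1\big)\ln^{7/2}\frac{2NDR}\varepsilon.\tag{11}$$
*For its randomized version, the conditional probabilities of a mistake sum to at most half of the right side.*

*Both versions have Monte Carlo implementations that satisfy these bounds with probability $1-\delta$. The number of arithmetic operations and of convex programs they solve is polynomial in $N,d,D,m,1/\varepsilon,\ln R$ and $\ln(1/\delta)$.*

*Proof* Let $\mathbb R^n$ be the space of symmetric $2N\times2N$ matrices $\rho$, equipped with the trace norm. Let $\pi(\rho)=2\rho_{12}$ be twice the upper right block. Extend $S$ and $T$ linearly to all $N\times N$ matrices, and define
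$$\Omega=\{\rho\succeq0:\ \operatorname{tr}\rho=1,\ \pi\rho\in E,\ \|S(\pi\rho)\|_{\rm op}\le1\},$$
$$F(\rho)=\ln(2N)+\operatorname{tr}(\rho\ln\rho),\qquad Y(\rho)=\begin{pmatrix}0&S(\pi\rho)\\S(\pi\rho)^\top&0\end{pmatrix}.$$
Thus $p=2N$, and we may take $\bar F=\ln(2N)$. We identify an instance $x$ with the functional $\rho\mapsto\langle T(\pi\rho),x\rangle$.

The off-diagonal part of $\rho$ is half the difference between $\rho$ and its conjugate by $\operatorname{diag}(I,-I)$. Hence $\|\pi\rho\|_{\rm tr}\le\|\rho\|_{\rm tr}$. Conversely, for unit vectors $a,b$, the map $\pi$ sends the projection onto $(a,b)/\sqrt2$ to $ab^\top$. These matrices generate the trace ball by convex combination. It follows that $K\subseteq T\pi(\Omega)\subseteq DK$.

We next verify Definition 1, with $H$ the symmetric matrices under the Frobenius norm, $\psi(\rho)=\sqrt\rho$ and $Q(s,s')=(ss'+s's)/2$. The bound on $Q$ is Hölder's inequality, so only (9) needs proof.

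Put $\bar\rho=(\rho+\rho')/2$. Let $(a_i,e_i)$ and $(b_j,e'_j)$ be the eigenpairs of $\rho$ and $\bar\rho$. The scalar inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
$$\operatorname{tr}\rho(\ln\rho-\ln\bar\rho)=\sum_{i,j}\langle e_i,e'_j\rangle^2\Big(a_i\ln\frac{a_i}{b_j}-a_i+b_j\Big)\ge\|\sqrt\rho-\sqrt{\bar\rho}\|_{\rm F}^2 .$$
The left side of (9) is the average of this relative entropy and the corresponding one for $\rho'$. By the triangle inequality it is at least $\frac14\|\sqrt\rho-\sqrt{\rho'}\|_{\rm F}^2$, as required.

Take $\eta=\varepsilon/12$. Definition 2 gives $T\pi(K_0)\subseteq\Gamma DK$ in general, and $T\pi(K_0)\subseteq K$ when $S=0$. Since $\Gamma=O(\varepsilon^{-1}\ln^{3/2}(2N))$, in both cases
$$v:=v_1(K_0,X)\le v_\gamma(K,X).$$
The range assumptions of Sects. 3 and 4 hold with $R'=\Gamma DR$ in place of $R$.

The number $v\le n$ is unknown. We therefore run one copy of the algorithm for each $k=2,4,8,\dots$, up to the first power of two that is at least $2+n\log_2R'$. Let $n_0$ be the number of copies. Each copy creates its own anchors. In step 3 we use the averages of $Z^+$ and of $Z^-$ over the copies.

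Averaging preserves (7) and the accuracy of the estimates. The first part of the proof of Theorem 1 thus applies to the negative logarithm of the average of the values $Z_t$. That quantity is non-negative and exceeds the value $\Phi_t$ of any one copy by at most $\ln n_0$.

Apply (10) to the copy with the least $k\ge2+v\log_2R'$. Since $(1-\eta)(1-5\eta)\ge1/(1+\varepsilon)$,
$$M\le(1+\varepsilon)\Big(L(\omega)+\frac{\beta\ln(2N)+kJ+1+\ln n_0}\eta\Big),$$
and half of this bound holds for the randomized version. With $\Theta=\ln(2NDR/\varepsilon)$ we have $k=O((v+1)\Theta)$, while $J$, $\log_2k$ and $\ln n_0$ are $O(\Theta)$. Substituting $\beta$ gives (11). The implementation is described in Appendix 1. $\square$

In the examples we put $l=1+\lfloor\log_2N\rfloor$. The *dyadic parts* $W_0,\dots,W_{l-1}$ of an $N\times N$ matrix are obtained from its singular value decomposition. The part $W_i$ keeps the singular values whose ranks, in decreasing order, lie in $[2^i,2^{i+1})$.

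*Example 1* (Perceptron and Winnow) The trace ball is $(N,1)$-representable with $S=0$. So are its sections, which include the Euclidean ball (a single column) and the $\ell_1$ ball (the diagonal). For these classes and fixed $\varepsilon$, the additive term in (11) is optimal on every domain up to the logarithmic factor.

*Example 2* ($\ell_q$ and Schatten norms, $1\le q\le2$) Put
$$n_i(W)=2^{i/q}\big(2^{-i}\|W\|_{\rm tr}+2^{-i/2}\|W\|_{\rm F}\big).$$
With $\theta=2/q-1$, interpolation and the inequality of the means give
$$\|W\|_q\le\|W\|_{\rm tr}^\theta\|W\|_{\rm F}^{1-\theta}\le n_i(W).$$
If a matrix has Schatten $q$-norm at most one, its part $W_i$ has rank at most $2^i$ and spectral norm at most $2^{-i/q}$. Hence $n_i(W_i)\le2$.

The expression $\frac1{2l}\sum_in_i(W_i)$ is the trace norm of a block diagonal matrix that depends linearly on the tuple $(W_i)$, because a Frobenius norm is the trace norm of a column. Let $T$ map this matrix to $\sum_iW_i$. This represents the Schatten ball with order $O(lN^2)$, $D=2l$ and $S=0$. The $\ell_q$ ball is its diagonal section. The bound is again optimal on every domain up to logarithmic factors.

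*Example 3* (All unitarily invariant and symmetric norms) Let $\|\cdot\|$ be unitarily invariant, and let $c_i$ be the norm of a projection of rank $2^i$. For a tuple $(W_i)$ define
$$W=\operatorname{diag}\Big(\frac{c_iW_i}{2^il}\Big)_i,\qquad S(W)=\operatorname{diag}(c_iW_i)_i,\qquad T(W)=\sum_iW_i .$$
The dyadic parts of a matrix in the unit ball satisfy $\|c_iW_i\|_{\rm op}\le1$ and have rank at most $2^i$. They therefore meet both constraints of Definition 2.

Conversely, the constraints imply that $c_iW_i/l$ has spectral norm at most one and trace norm at most $2^i$. Its singular values are then weakly majorized by those of a projection of rank $2^i$. Ky Fan's dominance theorem gives $\|W_i\|\le l$. Thus the unit ball is $(lN,l^2)$-representable. A norm on $\mathbb R^N$ that is invariant under permutations and sign changes is the diagonal restriction of such a norm.

Also, every set $\{z:\|S_0(z)\|_{\rm op}\le1\}$, with $S_0$ linear and injective, is $(N,1)$-representable by taking $W=S_0(z)/N$. This covers all symmetric polytopes with at most $2N$ facets and their projections.

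*Example 4* (A polynomial improvement) Let $K$ be the trace ball of radius $U$ and let $X$ be the Frobenius unit ball in $\mathbb R^{N\times N}$. We show that $v_1(K,X)\le8U\sqrt N$.

If $x_1,\dots,x_v$ are shattered, then $\|b\|_1\le U\|\sum_ib_ix_i\|_{\rm op}$ for all $b\in\mathbb R^v$. Their Gram matrix has trace at most $v$. The projection $P$ onto its eigenspaces with eigenvalue at most 2 therefore has rank at least $v/2$. Take $b=Pg$ with $g$ standard Gaussian. Then
$$\mathbb E\|b\|_1=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge v/\sqrt{2\pi}.$$
The Gaussian matrix $\sum_ib_ix_i$ has covariance at most $2I$. A standard Gaussian matrix has expected spectral norm at most $2\sqrt N$, so this one has expected spectral norm at most $2\sqrt{2N}$. The claim follows.

For $U=N$ and fixed $\varepsilon$, the additive term in (11) is $\tilde O(N^{3/2})$. The guarantees of the Perceptron, of matrix Winnow and of cutting-plane methods are all of order at least $N^2$.

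## 6 Relation to earlier analyses

If $Y=0$ and no anchor is created, then $\Phi/\beta$ is the minimum of a regularized hinge-loss with $C=\eta/\beta$. The inequality $\kappa M\le\Phi$ then gives (1) with $\lambda=\kappa/\beta$, by the argument that Shalev-Shwartz and Singer (2007) use for FoReL. This case occurs whenever $\beta>2$, $F$ is 1-strongly convex with respect to some norm, and the instances have dual norm at most one, since (4) is then impossible. Anchors allow much weaker regularization than this.

Without anchors there is a barrier. Suppose that $F$ is defined on $K$ and that the Hessian condition of Corollary 1 in that paper holds for all $x\in X$. Fenchel's inequality gives $F(\omega)\ge\frac12\langle\omega-\omega_1,x\rangle^2$, where $\omega_1$ minimizes $F$. The corollary guarantees only $\lambda\ge C-C^2/2$, and $C-C^2/2\le1/2$. Since $K$ is symmetric, the resulting additive term is at least $\sup_{K\times X}\langle\omega,x\rangle^2$ in the worst case, for every choice of $F$. In (11) the range appears explicitly only inside a logarithm.

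Cutting-plane learners (Maass and Turán 1994) and Bayesian mixtures (Kakade and Ng 2005; Foster et al. 2018) can achieve logarithmic dependence on the range, but they pay for the ambient or Euclidean effective dimension. The second-order Perceptron (Cesa-Bianchi et al. 2005) also adapts to the Euclidean spectrum of the data.

Foster et al. (2017) use martingale decoupling to obtain regret of the order of the empirical Rademacher complexity. Lemmas 3 and 4 play the role that decoupling plays there. That complexity, however, grows linearly with the range even in one dimension.

The closest works are those of Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026). The first computes the sequential fat-shattering dimension for pairs of $\ell_p$ and $\ell_q$ balls. Generic, inefficient learners turn such estimates into mistake bounds. The second attains the corresponding optimization rates in polynomial time by selecting stable points in nested convex sets. Lemma 2 is a stability statement of a related kind. To our knowledge, no earlier efficient algorithm attains (2) on non-separable data for arbitrary domains and all unitarily invariant norms.

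Several ingredients are borrowed:

- Integrating a maximized likelihood goes back to Shtarkov (1987), and comparing the potentials of the two labels is in the spirit of Littlestone and Warmuth (1994).
- The von Neumann entropy was used for online learning by Tsuda et al. (2005).
- Van der Hoeven (2020) showed how randomized predictions give a horizon-free excess over a surrogate loss, as they do in Theorem 3 with $\varepsilon=1$.
- Lemma 2 follows the derivation of transport inequalities from the Prékopa–Leindler inequality (Maurey 1991; Bobkov and Ledoux 2000).
- The tree in Lemma 3 is the dyadic device of the Rademacher–Menshov theorem, and the dyadic splitting of singular values is standard.
- Inequalities similar to Lemma 4 appear in the analysis of adaptive preconditioners (Xie et al. 2025).
- Lemma 5 rests on a known generalization of Sauer's lemma (Haussler and Long 1995; see also Mendelson and Vershynin 2003).

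## 7 Discussion

Integrating over a few adaptively chosen predictions reduces the additive term in (1) to nearly the margin dimension. Two restrictions in Theorem 3 cannot simply be dropped.

First, the margin must shrink for some norms. Let $K=[-1,1]^d$ and $X=\{\varepsilon e_1,\dots,\varepsilon e_d\}$, with the $e_i$ the standard basis. A deterministic learner can be forced into $d$ mistakes against a competitor of loss $(1-\varepsilon)d$. Then $M-(1+\varepsilon)L=\varepsilon^2d$, although $v_\gamma=0$ for every $\gamma>\varepsilon$.

Second, some assumption on $K$ is necessary, as the familiar example of thresholds shows. For $\gamma\le1$, the $N\times N$ threshold matrix with entries $\pm2$ is entrywise within $\gamma/2$ of a matrix of rank $d=O(\gamma^{-2}\ln^3N)$ (see Alon et al. 2013). Factor the latter matrix. Let $K$ be the symmetric convex hull of the row factors, and let $X$ be the set of column factors.

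The predictions of each competitor are then within $\gamma/2$ of a sequence of total variation at most 4. Considering alternating labels gives $v_\gamma\le1+4/\gamma$. Yet binary search forces $\lfloor\log_2N\rfloor$ mistakes at zero loss, which is a power of $d$ for fixed $\gamma$.

The result has further limitations. We do not know whether $\varepsilon^{-3/2}$ can be replaced by $\varepsilon^{-1}$, the dependence that (1) provides. The additive term is uniform over $K$ and does not decrease for simple competitors. The classical bounds can therefore remain smaller on domains where they are already tight. Finally, the algorithm is far more expensive than a quasi-additive update.

## Appendix 1 Implementation

We work in real arithmetic and count as one convex program the exact minimization of an objective of the form (3) over an affine section of $\Omega$. These are explicit programs with semidefinite constraints. We do not analyze bit complexity. One program evaluates $f(a)$ and $\omega(a)$. Two more decide whether $a$ is loose and compute $u(a)$.

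We use the following standard consequence of log-concave sampling and integration (Lovász and Vempala 2006, 2007). Suppose that we have an evaluation oracle for a convex function $f$ on $\mathbb R^r$, a ball containing its domain, and a ball on which $f\le\min f+1$. Then we can estimate $\int e^{-f}$ to relative error $\alpha$ with probability $1-\delta$. We can also sample within total variation distance $\alpha$ of the density proportional to $e^{-f}$. The cost is polynomial in $r$, $1/\alpha$, $\ln(1/\delta)$ and the logarithm of the ratio of the radii.

In Theorem 3, conjugation by $\operatorname{diag}(I,-I)$ shows that $A\Omega$ is symmetric about the origin. This set lies in $[-R',R']^r$ and has volume at least $\eta^r/r!$. For $r\ge1$ it therefore contains the centered ball of radius
$$\frac{\eta^r}{2\,r!\,(2R'\sqrt r)^{r-1}}.$$
On $A\Omega$ we have $0\le f\le b:=\beta\bar F+n+1+\eta m(1+R')$. Shrinking this ball by a factor $b$ toward a minimizer of $f$ gives a ball on which $f\le\min f+1$. The same argument applies to $h^\pm$. Hence all values of $Z$ can be estimated to the accuracy allowed in Sect. 3 at polynomial cost.

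When an anchor is created, the loose points have measure greater than $\eta$, and $\|u(a)\|_{\rm tr}\le2$. Draw independent samples within total variation distance $\alpha\le\eta/2$ of $\mu$, and average $u(a)$ over the loose ones. The average lies in $\mathcal U$ by convexity, and its bias is $O(\alpha/\eta)$.

Take $\alpha$ to be a small constant times $\eta^2/(Dk)$. By Hoeffding's inequality in each coordinate, polynomially many samples give the accuracy $\eta/(32Dk)$ with the required confidence. A union bound over the trials and the copies completes the argument.

## Appendix 2 Technical proofs

*Proof of Lemma 4* Put $\Delta_j=\Lambda_{j+1}-\Lambda_j$ and $P_j(\tau)=\Lambda_j+\tau^2I$. The matrix $G=P_j^{-1/2}\Delta_jP_j^{-1/2}$ satisfies $0\preceq G\preceq4I$, so $I-(I+G)^{-1}\succeq G/5$. Conjugating by $P_j^{-1/2}$ gives
$$P_j^{-1}\Delta_jP_j^{-1}\preceq5\big(P_j^{-1}-P_{j+1}^{-1}\big).$$
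For a unit vector $w$, summation over $j$ yields
$$\sum_j|\Delta_j^{1/2}P_j(\tau)^{-1}w|^2\le5\Big(\frac1{1/p+\tau^2}-\frac1{b+\tau^2}\Big)\le5\min\{p,\tau^{-2},b\tau^{-4}\}.$$
Now $|Y_jw|=|\Delta_j^{1/2}\Lambda_j^{-1/2}w|$ and $\Lambda_j^{-1/2}=\frac2\pi\int_0^\infty P_j(\tau)^{-1}d\tau$. By Minkowski's inequality,
$$\Big(\sum_j|Y_jw|^2\Big)^{1/2}\le\frac{2\sqrt5}\pi\int_0^\infty\min\{\sqrt p,\tau^{-1},\sqrt b\,\tau^{-2}\}\,d\tau=\frac{2\sqrt5}\pi\Big(2+\frac12\ln(pb)\Big).$$
The last expression is at most $3+\ln(pb)$. $\square$

*Proof of Lemma 5* By averaging, some translate of $(2\mathbb Z)^k$ has at least $2^{-k}\operatorname{vol}(P)$ points in $P$. In each coordinate, call the midpoints between consecutive lattice values in $[-R,R]$ *thresholds*. There are at most $R$ of them per coordinate.

A *frame* is a set of coordinates, possibly empty, with one threshold for each. A set of points *cuts* a frame if it realizes every pattern of being above or below these thresholds.

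We show by induction that a nonempty set $G$ of these lattice points cuts at least $|G|$ frames. A single point cuts the empty frame. Otherwise, split $G$ into two nonempty parts by a threshold $\tau$ in some coordinate $i$. Every frame cut by either part is cut by $G$. A frame cut by both parts cannot involve $i$, since its threshold there would be both below and above $\tau$. Adding $(i,\tau)$ to it gives a new frame that is cut by $G$ and by neither part. The count for $G$ is thus at least the sum of the counts for the two parts.

If points of $P$ cut a frame, then half the difference of two points with opposite patterns lies in $P$ and realizes the pattern with margin one. Such a frame therefore has at most $v$ coordinates. Hence
$$2^{-k}\operatorname{vol}(P)\le\sum_{i\le v}\binom kiR^i\le2^kR^v.\qquad\square$$
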